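\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lag}{\widetilde{\nabla}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Regularized multiplicative updates without inner iterations\\ for Poisson inverse problems}
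\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The right Bregman proximal gradient method (R-BPG) extends the Richardson--Lucy updates to convex regularizers, at the price of one exact denoising problem per iteration. We show that this subproblem can be avoided. We first prove global convergence of Green's one-step-late algorithm, with rate $\mathcal O(1/k)$, under a condition on the regularizer whose threshold is exact. We then give a corrected version, explicit and with no step size to tune, that handles total variation at every regularization weight. Its averaged iterates have error at most $(1+28\Lambda)(1+\log n)\|y\|_1/k$, where $y$ is the data, $n$ is the number of pixels and $\Lambda$ is the weight relative to the detector sensitivity. We also show that a single warm-started primal--dual iteration can replace the proximal step of R-BPG. These results follow from one inequality for the entropy that holds along every positive sequence. Finally, we construct a two-dimensional potential for which R-BPG converges to a non-optimal point, for every admissible step size. This answers in the negative the general convergence question of Modrzyk, Bretin and Maxim.
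\end{abstract}

\section{Introduction}

In emission tomography, microscopy and astronomy, an image $x\in\R^n_+$ is observed through counts $y\sim\mathcal P(Ax+b)$, with a matrix $A\in\R^{m\times n}_+$ and a background $b\in\R^m_+$. With $s=A^\top\one$ and a regularizer $g$, the reconstruction problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n_+}\ \Phi(x)=f(x)+g(x),\qquad f(x)=\ip{s}{x}-\sum_{i=1}^m y_i\log(Ax+b)_i .
\end{equation}
Operations on vectors are taken componentwise. When $g=0$, the standard method is the multiplicative update \cite{Richardson,Lucy,SheppVardi}
\[
x^{k+1}=\frac{z(x^k)}{s},\qquad z(x)=x\odot A^\top\frac{y}{Ax+b}.
\]
It is explicit, has no step size, and converges at the rate $\mathcal O(1/k)$ regardless of the conditioning of $A$ \cite{Zhao}. The question is whether these three properties can be kept together when $g\neq0$.

Modrzyk, Bretin and Maxim \cite{MBM} recently obtained the last two. For a potential $\varphi$ with Bregman divergence $D_\varphi$, they introduced the R-BPG iteration
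\begin{equation}\label{eq:rbpg}
x^{k+1}=\argmin_x\Big\{\tau g(x)+D_\varphi\big(x^k-\tau[\nabla^2\varphi(x^k)]^{-1}\nabla f(x^k)\,\big\|\,x\big)\Big\}.
\end{equation}
For the weighted entropy and $\tau=1$, it is a multiplicative update followed by a Poisson denoising problem. In this case, with $b=0$ and positive data, they proved the rate $\mathcal O(1/k)$ for convex $g$. Their proof requires the denoising problem to be solved exactly, and for total variation (TV) their experiments use 100 inner iterations per update. They leave open the efficient computation of this step, and the convergence of \eqref{eq:rbpg} for general potentials.

The usual explicit alternative is Green's one-step-late (OSL) algorithm \cite{GreenTMI,GreenJRSS},
\begin{equation}\label{eq:osl}
x^{k+1}=\frac{z(x^k)}{s+\nabla g(x^k)},
\end{equation}
whose TV version is standard in microscopy \cite{Dey}. To our knowledge, there is no global convergence theorem for it. Green's analysis is local, Lange's proof \cite{Lange} adds a line search, and De Pierro \cite{DePierro} changes the update. Other regularized multiplicative schemes are analyzed with an inner solver and damping \cite{Sawatzky}, or with a frozen preconditioner \cite{Krol}. One can also abandon the multiplicative structure. Methods that dualize the likelihood \cite{CP,HHWS} have bounds that depend on the size of $y/(Ax^\star+b)$ at a solution $x^\star$. Methods based on Burg's entropy \cite{BBT} use steps of order $1/\|y\|_1$.

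We prove the following results. Table~\ref{tab} compares them with the literature.
\begin{enumerate}
\item \emph{OSL converges, with an exact threshold.} Suppose that $\nabla g\geq-\gamma s$ and $\nabla^2g(x)\preceq L\diag(s/x)$ on an explicit box. If $\gamma+L<1$, then \eqref{eq:osl} converges to a minimizer at the rate $\mathcal O(1/k)$ for convex $g$, and to a Karush--Kuhn--Tucker (KKT) point for analytic nonconvex $g$ (theorem~\ref{thm:osl}). Whenever $\gamma+L>1$, it can cycle (proposition~\ref{prop:sharp}).
\item \emph{A corrected OSL works for every weight and for nonsmooth regularizers.} It is explicit and has no parameter to tune. For TV with weight $\lambda$ in $d$ spatial dimensions, the average $\bar x^k$ of its first $k$ iterates satisfies
\begin{equation}\label{eq:headline}
\Phi(\bar x^k)-\min\Phi\leq\frac{(1+28\Lambda)(1+\log n)\,\|y\|_1}{k}
\end{equation}
with $\Lambda=(d+\sqrt d)\lambda/\min_js_j$ (theorem~\ref{thm:main} and corollary~\ref{cor:main}). We know of no earlier method without inner iterations whose bound is both independent of the conditioning and logarithmic in $n$.
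\item \emph{One inner iteration suffices.} The primal--dual solver used in \cite{MBM} can be warm-started and run once per update, under its usual step size condition. The iterates then converge, even if the regularizer is replaced by a firmly nonexpansive denoiser (theorem~\ref{thm:pdhg}).
\item \emph{R-BPG does not converge to a solution in general.} Under all the standing assumptions of \cite{MBM}, it can approach a non-optimal point from an open set of initializations, however small the step size (theorem~\ref{thm:failure}).
\end{enumerate}

\begin{table}[h]
\caption{Regularized multiplicative updates. The guarantees in the last three columns are new.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\resizebox{\linewidth}{!}{%
\begin{tabular}{@{}lcccc@{}}
\hline
& R-BPG \cite{MBM} & OSL \cite{GreenTMI} & Corrected OSL & One inner iteration\\
\hline
Work on $g$ & exact denoising & one gradient & one dual step & one dual step\\
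Regularizer & convex & smooth, $\gamma+L<1$ & convex Lipschitz & monotone operator\\
Steps to choose & none & none & none & two\\
Guarantee & $\mathcal O(1/k)$ & $\mathcal O(1/k)$, iterates converge & bound \eqref{eq:headline} & iterates converge\\
\hline
\end{tabular}}
\end{table}

\subsection{Outline of the paper}
Section~\ref{sec:inequality} proves the inequality behind all our positive results. Section~\ref{sec:algorithms} describes the two primal--dual algorithms. Section~\ref{sec:analysis} contains the convergence analysis and states the counterexample, which is proved in appendix~\ref{app}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Mirror smoothness for the entropy}\label{sec:inequality}

We write $\kl(a,c)=a\log(a/c)-a+c$, with $0\log0=0$, and $\KL(u\|x)=\sum_j\kl(u_j,x_j)$. Except in the counterexample, $\varphi$ is the weighted entropy $\sum_js_j(x_j\log x_j-x_j)$, so that $D_\varphi(u\|x)=\sum_js_j\kl(u_j,x_j)$. Applying $\log t\leq t-1$ to $t=\sqrt{c/a}$ gives
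\begin{equation}\label{eq:hellinger}
\kl(a,c)\geq(\sqrt a-\sqrt c)^2 .
\end{equation}
We set $Y=\|y\|_1$, $\Phi^\star=\inf\Phi$ and $\bar x^k=\frac1k\sum_{l=1}^kx^l$. All algorithms start from a point $x^0\in\R^n_{++}$.

\subsection{Problem setting and assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{ass:f}
We have $f=\ip{s}{\cdot}-h$ with $s\in\R^n_{++}$, where:
\begin{itemize}
\item $h:\R^n_+\to\R\cup\{-\infty\}$ is concave and upper semi-continuous;
\item the set $\Omega=\{h>-\infty\}$ is relatively open in $\R^n_+$ and contains $\R^n_{++}$;
\item $h$ is $\mathcal C^1$ on $\Omega$, boundary points included, and $r=\nabla h$ has positive entries there;
\item the function $\eta\mapsto h(e^\eta)$ is convex on $\R^n$.
\end{itemize}
We write $z(x)=x\odot r(x)$.
\end{assumption}

Since $\varphi^*(\eta)-f(\nabla\varphi^*(\eta))=h(e^{\eta/s})$, the last item is exactly the mirror space relative smoothness of \cite{MBM}, with constant $1$. This notion of smoothness also appears in \cite{LAF}. The tangent inequality for $h(e^\eta)$ reads
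\begin{equation}\label{eq:minorant}
h(x')\geq h(x)+\ip{z(x)}{\log(x'/x)},\qquad x,x'\in\R^n_{++}.
\end{equation}
Thus $\ip{s}{\cdot}-\ip{z(x)}{\log(\cdot)}$ is, up to a constant, a tangent majorant of $f$ at $x$.

By the \emph{Poisson setting} we mean \eqref{eq:problem}, where $A$ has no zero row and $A^\top y\in\R^n_{++}$. Zero counts and a background are allowed. Assumption~\ref{ass:f} holds because the logarithm of a sum of exponentials is convex. Moreover,
\begin{equation}\label{eq:mass}
\ip{\one}{z(x)}\leq Y,\qquad z_j(x)\leq Y_j:=\sum_{i:\,A_{ij}>0}y_i .
\end{equation}
If $A^\top y$ has zero entries, adding the same positive linear form to $\ip{s}{\cdot}$ and to $h$ restores assumption~\ref{ass:f} without changing $f$.

\subsection{An inequality for arbitrary sequences}

We first combine the concavity of $h$ with its convexity in logarithmic coordinates.

\begin{lemma}[Two-point inequality]\label{lem:two}
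For $u\in\Omega$ and $x\in\R^n_{++}$,
\[
\KL(z(u)\|z(x))\leq h(x)-h(u)+\ip{z(u)}{\log(u/x)} .
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $u$ is positive. Let $v=z(u)/r(x)$. Inequality \eqref{eq:minorant} at $u$ and concavity at $x$ give
\[
h(u)+\Big\langle z(u),\log\frac{r(u)}{r(x)}\Big\rangle\leq h(v)\leq h(x)+\ip{r(x)}{v-x}=h(x)+\ip{\one}{z(u)-z(x)} .
\]
Add $\ip{z(u)}{\log(u/x)}$ to both sides and rearrange.
\end{proof}

Given any sequence $(x^k)$ in $\R^n_{++}$, define
\begin{equation}\label{eq:lag}
\lag^k=s-\frac{z(x^{k-1})}{x^k},\qquad \E_k(u)=\KL(z(u)\|z(x^k)).
\end{equation}
The vector $\lag^k$ is the gradient at $x^k$ of the majorant built at the previous point. Up to a telescoping term, it satisfies the same inequality as the true gradient $\nabla f(x^k)$.

\begin{proposition}[Lagged gradient inequality]\label{prop:lag}
For every sequence in $\R^n_{++}$, every $u\in\Omega$ and every $k\geq1$,
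\begin{equation}\label{eq:master}
f(x^k)-f(u)\leq\ip{\lag^k}{x^k-u}+\E_{k-1}(u)-\E_k(u).
\end{equation}
\end{proposition}
\begin{proof}
Let $\sigma=z(x^{k-1})/x^k$. Expanding $\E_{k-1}(u)=\KL(u\odot r(u)\|x^k\odot\sigma)$ gives
\[
\E_{k-1}(u)=\ip{z(u)}{\log(u/x^k)}+\ip{\sigma}{x^k-u}+\sum_ju_j\kl(r_j(u),\sigma_j).
\]
The last sum is nonnegative. By lemma~\ref{lem:two}, the first term is at least $\E_k(u)+h(u)-h(x^k)$. Substituting $h=\ip{s}{\cdot}-f$ yields \eqref{eq:master}.
\end{proof}

For R-BPG we have $-\lag^k\in\partial g(x^k)$, and \eqref{eq:master} becomes $\Phi(x^k)-\Phi(u)\leq\E_{k-1}(u)-\E_k(u)$. For the Poisson likelihood and a minimizer $u$, this is the estimate behind \cite[theorem~4.12]{MBM}, from which we take the energy $\E_k$. Unregularized versions go back to Csisz\'ar and Tusn\'ady \cite{CT}; see also \cite{Zhao,ChuLi}. What we add is that neither the sequence nor $u$ needs any relation to $g$. We are therefore free to choose $x^k$ by an inexpensive rule.

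\section{Explicit primal--dual multiplicative updates}\label{sec:algorithms}

\subsection{A corrected one-step-late algorithm}

We consider regularizers of the form
\begin{equation}\label{eq:g}
g(x)=R(Kx)=\sum_eR_e(K_ex).
\end{equation}
The sum is finite, each $K_e$ is a nonzero matrix with $n$ columns, and each $R_e$ is convex and $1$-Lipschitz for the Euclidean norm. Weights are absorbed in $K_e$. This covers TV, Huber penalties and $\ell_1$ penalties on frame coefficients.

Let $M_{ej}$ be the norm of the $j$-th column of $K_e$, and set
\[
\kappa=M^\top\one,\qquad\omega=26\kappa,\qquad\Lambda=\max_j\kappa_j/s_j .
\]
For isotropic TV with forward differences, $\kappa_j\leq(d+\sqrt d)\lambda$. For a dual variable $p=(p_e)_e$, let $|p|^2$ denote the vector $(\|p_e\|^2)_e$. Starting from $p^0=0$, $c^0=0$ and $\mu^0=Mx^0$, the algorithm is
\begin{equation}\label{eq:cosl}
\left\{
\begin{aligned}
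a^k&=s+K^\top p^{k-1}+c^{k-1}+2\omega,\\
x^k&=x^{k-1}\odot\left(\frac{\omega+\sqrt{\omega\odot\omega+a^k\odot r(x^{k-1})}}{a^k}\right)^{2},\qquad\mu^k=Mx^k,\\
p_e^k&=\prox_{(2/\mu_e^k)R_e^*}\left(\frac{\mu_e^{k-1}p_e^{k-1}+2K_ex^k}{\mu_e^k}\right),\\
c^k&=K^\top(p^k-p^{k-1})+\tfrac14M^\top\big(|p^k|^2-|p^{k-1}|^2\big).
\end{aligned}
\right.
\end{equation}
For TV, the proximal map is the projection onto the unit ball. In general $\dom R_e^*$ lies in that ball, so $|K^\top p^k+c^k|\leq4\kappa$. Hence $a^k\geq s$ and the iterates are positive. One iteration costs one product with each of $A$, $K$, $M$ and their transposes.

The vector $K^\top p^{k-1}$ plays the role of the late gradient in \eqref{eq:osl}. If $\omega$ and $c^{k-1}$ were dropped, the second line would read $x^k=z(x^{k-1})/(s+K^\top p^{k-1})$. The dual step size $2/\mu_e^k$ follows the local intensity of the image, which removes a factor of up to $\sqrt n$ from the rate. The quadratic term in $c^k$ compensates for the variation of this step size. The idea comes from Sherman's area-convex regularizer for $\ell_1$--$\ell_\infty$ games \cite{Sherman}; see also \cite{JT}.

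\subsection{R-BPG with a single inner iteration}

Let $K$ now be any matrix and $\mathcal B$ a maximal monotone operator. For step sizes $\tau,\varsigma>0$, consider
\begin{equation}\label{eq:pdhg}
\left\{
\begin{aligned}
t^k&=x^{k-1}-\tau(s+K^\top p^{k-1}),\\
x^k&=\tfrac12\Big(t^k+\sqrt{t^k\odot t^k+4\tau z(x^{k-1})}\Big),\\
p^k&=(I+\varsigma\mathcal B^{-1})^{-1}\big(p^{k-1}+\varsigma K(2x^k-x^{k-1})\big).
\end{aligned}
\right.
\end{equation}
For $\mathcal B=\partial R$, this is one iteration of the Chambolle--Pock method \cite{CP} on the denoising problem of R-BPG with $g=R\circ K$, started from the previous primal and dual variables. A firmly nonexpansive denoiser $\mathcal D$ has the form $(I+\mathcal B/\varsigma)^{-1}$. It is therefore covered with $K=I$, and the resolvent in \eqref{eq:pdhg} is then $p\mapsto p-\varsigma\mathcal D(p/\varsigma)$.

\section{Convergence analysis}\label{sec:analysis}

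\subsection{The one-step-late algorithm}

We need two lemmas. The first gives a criterion for convergence of the iterates.

\begin{lemma}\label{lem:iterates}
Let $g$ be convex and lower semi-continuous. Suppose that $(x^k)\subset\R^n_{++}$ is bounded, that $\Phi(x^k)\to\Phi^\star\in\R$, and that $\E_k(u)$ converges for every minimizer $u$. Then $(x^k)$ converges to a minimizer.
\end{lemma}
\begin{proof}
Let $u$ and $u'$ be cluster points. Both are minimizers, so both lie in $\Omega$. Since $\E_k(u)$ tends to zero along a subsequence, it tends to zero. By \eqref{eq:hellinger}, $z(u')=z(u)$, and in particular $u$ and $u'$ have the same support.

The function $\Phi$ is constant on $[u,u']$, so $f$ is affine there. Hence $u'$ minimizes $f-\ip{\nabla f(u)}{\cdot}$ over $\Omega$, and $r_j(u')=r_j(u)$ on the common support. It follows that $u'=u$.
\end{proof}

With the remark after proposition~\ref{prop:lag}, this shows that bounded R-BPG sequences converge to a minimizer for every $f$ satisfying assumption~\ref{ass:f}.

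\begin{lemma}[One OSL step]\label{lem:osl}
Let $x^{k+1}=z(x^k)/(s+\xi^k)$, where $\xi^k\geq-\gamma s$ and $\gamma<1$. Set $\Delta_k=g(x^{k+1})-g(x^k)-\ip{\xi^k}{x^{k+1}-x^k}$. Then
\begin{equation}\label{eq:osl-a}
\Phi(x^{k+1})\leq\Phi(x^k)-(1-\gamma)D_\varphi(x^{k+1}\|x^k)+\Delta_k .
\end{equation}
If $g$ is convex and $\xi^k\in\partial g(x^k)$, then for every $u\in\Omega$,
\begin{equation}\label{eq:osl-b}
\Phi(x^{k+1})-\Phi(u)\leq\E_k(u)-\E_{k+1}(u)+\Delta_k .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:minorant} with $z(x^k)=(s+\xi^k)\odot x^{k+1}$. This gives
\[
\Phi(x^{k+1})-\Phi(x^k)\leq\Delta_k-\sum_j(s_j+\xi_j^k)\kl(x_j^{k+1},x_j^k),
\]
and \eqref{eq:osl-a} follows. Next, $\lag^{k+1}=-\xi^k$, and convexity gives $g(x^{k+1})-g(u)\leq\ip{\xi^k}{x^{k+1}-u}+\Delta_k$. Adding \eqref{eq:master} proves \eqref{eq:osl-b}.
\end{proof}

\begin{assumption}\label{ass:osl}
The function $g$ is $\mathcal C^1$ on $\R^n_+$. There are $\gamma\in[0,1)$, $L\geq0$ and a box $C=\prod_j[0,B_j]$ containing the iterates \eqref{eq:osl} such that, for all positive $x,x'\in C$,
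\[
\nabla g(x)\geq-\gamma s,\qquad g(x')-g(x)-\ip{\nabla g(x)}{x'-x}\leq L\,D_\varphi(x'\|x).
\]
\end{assumption}

For twice differentiable $g$, the second inequality means that $\nabla^2g(x)\preceq L\diag(s/x)$ on $C$. In the Poisson setting the box can be fixed in advance. Indeed, by \eqref{eq:mass}, the iterates remain in $C$ whenever $x^0\in C$ and $(1-\gamma)s_jB_j\geq Y_j$ for all $j$.

\begin{theorem}[Convergence of OSL]\label{thm:osl}
Suppose that assumption~\ref{ass:osl} holds with $\gamma+L<1$. Then $\Phi(x^k)$ is non-increasing, and the following statements hold.
\begin{enumerate}
\item[(i)] If $g$ is convex, then $(x^k)$ converges to a minimizer of $\Phi$ on $\R^n_+$. For every minimizer $x^\star$,
\[
\Phi(x^k)-\Phi^\star\leq\frac1k\left(\E_0(x^\star)+\frac{L}{1-\gamma-L}\big(\Phi(x^0)-\Phi^\star\big)\right).
\]
\item[(ii)] If $h$ and $g$ are real analytic near each point of $C\cap\Omega$, with $g$ possibly nonconvex, then $(x^k)$ converges to a point $u$ with $\nabla\Phi(u)\geq0$ and $u\odot\nabla\Phi(u)=0$.
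\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:osl-a},
\begin{equation}\label{eq:descent}
\Phi(x^k)-\Phi(x^{k+1})\geq(1-\gamma-L)D_\varphi(x^{k+1}\|x^k).
\end{equation}

(i) Let $\beta=L/(1-\gamma-L)$. Then $\Delta_k\leq\beta(\Phi(x^k)-\Phi(x^{k+1}))$, and \eqref{eq:osl-b} becomes
\[
\Phi(x^{k+1})-\Phi(u)\leq\big[\E_k(u)+\beta\Phi(x^k)\big]-\big[\E_{k+1}(u)+\beta\Phi(x^{k+1})\big].
\]
Summing and using monotonicity, we get
\[
k\big(\Phi(x^k)-\Phi(u)\big)\leq\E_0(u)+\beta\big(\Phi(x^0)-\Phi(x^k)\big),\qquad u\in\Omega .
\]
Since $\Phi$ is bounded below on $C$, this gives $\Phi(x^k)\to\Phi^\star$ and the rate. When $u$ is a minimizer, $\E_k(u)+\beta\Phi(x^k)$ is non-increasing, so $\E_k(u)$ converges. Lemma~\ref{lem:iterates} applies.

(ii) By monotonicity, the iterates lie in a compact subset of $C\cap\Omega$. Hence $\sigma^k=s+\nabla g(x^k)$ and $q^k=r(x^k)/\sigma^k=x^{k+1}/x^k$ are bounded. Let $v^k=\sqrt{x^k}$ and $\Psi(v)=\Phi(v\odot v)$. Then
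\[
\nabla\Psi(v^k)=2v^k\odot\sigma^k\odot(1-q^k)=2\sigma^k\odot\big(1+\sqrt{q^k}\big)\odot(v^k-v^{k+1}).
\]
Together with \eqref{eq:descent} and \eqref{eq:hellinger}, this gives constants $\alpha,\alpha'>0$ such that
\[
\Psi(v^k)-\Psi(v^{k+1})\geq\alpha\|v^{k+1}-v^k\|^2\geq\alpha'\|\nabla\Psi(v^k)\|\,\|v^{k+1}-v^k\| .
\]
A bounded sequence satisfying these descent inequalities for an analytic function converges, by \cite[theorem~3.2]{AMA}; the proof there uses analyticity only near a cluster point. Let $u=\lim x^k$. Passing to the limit in \eqref{eq:osl} gives $u\odot\nabla\Phi(u)=0$. If $\partial_j\Phi(u)<0$, then $\lim q_j^k>1$ and $x_j^k\to\infty$, which is impossible.
\end{proof}

For convergence results of the same kind as (ii) for left Bregman methods, see \cite{CFS}. We now show that the threshold cannot be raised.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\gamma\in[0,1)$ and $L>1-\gamma$. There is a one-pixel Poisson problem with a convex $g$ satisfying assumption~\ref{ass:osl} for which OSL enters a cycle of period two from every positive point other than the minimizer.
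\end{proposition}
\begin{proof}
Take $A=1$ and $b=0$. Choose $\vartheta>1$ and $\ell>0$ with $(1-\gamma)\vartheta e^{2\vartheta\ell}\leq L$. Let $\Pi$ be the projection onto $[-\ell,\ell]$, and define
\[
y=(1-\gamma)e^{\vartheta\ell},\qquad 1+g'(x)=y\exp\big(\vartheta\,\Pi(\log x)\big).
\]
Then $g'$ is Lipschitz and nondecreasing, $g'\geq-\gamma$, and $xg''(x)\leq L$ almost everywhere. The minimizer is $x=1$, and OSL reads $\log x^{k+1}=-\vartheta\,\Pi(\log x^k)$. If $x^0\neq1$, then $\log x^k$ alternates between $\pm\vartheta\ell$ after finitely many steps.
\end{proof}

\paragraph{Edge-preserving priors.}
The threshold is also nearly attained by the usual priors. Let $g(x)=\lambda\sum_{\{i,j\}}\psi(x_i-x_j)$, summed over the edges of a graph of maximal degree $\nu$. Suppose that $\psi$ is even and convex, that $|\psi'|\leq1$, and that $\psi'$ is $1/\delta$-Lipschitz. Green's choice $\psi(t)=\delta\log\cosh(t/\delta)$ is an example.

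On $[0,B]^n$ we can take $\gamma=\lambda\nu/s_{\min}$ and $L=2\lambda\nu B/(\delta s_{\min})$. With $Y_{\max}=\max_jY_j$ and $B=Y_{\max}/(s_{\min}-\lambda\nu)$, this box contains $x^k$ for all $k\geq1$. So OSL converges from every positive point when
\[
\lambda\nu<s_{\min}\qquad\text{and}\qquad2\lambda\nu Y_{\max}<\delta\,(s_{\min}-\lambda\nu)^2 .
\]
Conversely, take Green's prior on a $\nu$-regular bipartite graph, with $A=I$, $b=0$ and constant data. The Jacobian of OSL at the minimizer $y$ has the eigenvalue $-2\lambda\nu Y_{\max}/\delta$. The minimizer is thus unstable when $2\lambda\nu Y_{\max}>\delta$. The two thresholds on $\lambda$ are equivalent as $\delta/Y_{\max}\to0$.

For TV itself, OSL is run with subgradients. It then solves the problem up to an error of second order in the weight. This is consistent with the agreement between OSL and R-BPG observed at small weights in \cite{MBM}.

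\begin{corollary}\label{cor:nonsmooth}
In the Poisson setting, let $g$ be convex with $|g(x)-g(x')|\leq\gamma\ip{s}{|x-x'|}$ for some $\gamma<1$. Run OSL with arbitrary subgradients from a point with $\ip{s}{x^0}\leq Y$. Then, for every minimizer $x^\star$,
\[
\Phi(\bar x^k)-\Phi^\star\leq\frac{\E_0(x^\star)+\Phi(x^0)-\Phi^\star}{k}+\frac{16\gamma^2}{(1-\gamma)^2}\,Y .
\]
\end{corollary}
\begin{proof}
We have $|\xi^k|\leq\gamma s$, so $\ip{s}{x^k}\leq Y/(1-\gamma)$ by \eqref{eq:mass}. Let $D=D_\varphi(x^{k+1}\|x^k)$. The Cauchy--Schwarz inequality and \eqref{eq:hellinger} give
\[
\Delta_k\leq2\gamma\ip{s}{|x^{k+1}-x^k|}\leq4\gamma\sqrt{YD/(1-\gamma)}.
\]
Hence $2\Delta_k-(1-\gamma)D\leq16\gamma^2Y/(1-\gamma)^2$. Add \eqref{eq:osl-a} and \eqref{eq:osl-b}, sum over the iterations, and use the convexity of $\Phi$.
\end{proof}

\subsection{Convergence rate of the corrected algorithm}

We now analyze \eqref{eq:cosl}. Fix $u\in\Omega$ and $v\in\dom R^*$, and define
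\begin{align*}
G_k&=f(x^k)+\ip{Kx^k}{v}-R^*(v)-f(u)-\ip{Ku}{p^k}+R^*(p^k),\\
S_k&=\sum_e\Big[\tfrac14(Mu)_e\|v_e-p_e^k\|^2+\tfrac12\big((Mu)_e-\mu_e^k\big)\ip{p_e^k}{v_e-p_e^k}\Big],\\
V_k&=\E_k(u)+\sum_j\omega_j\kl(u_j,x_j^k)+S_k .
\end{align*}
Here $G_k$ is the primal--dual gap and $V_k$ is the energy. We also write
\[
\pi^k=p^k-p^{k-1},\qquad\theta^k=\tfrac14M^\top\big(|p^k|^2-|p^{k-1}|^2\big),\qquad\text{so that}\quad c^k=K^\top\pi^k+\theta^k .
\]
Primal increments are measured by
\[
\delta_e(x,x')^2=\sum_jM_{ej}\Big(\sqrt{x_j}-\sqrt{x'_j}\Big)^2,\qquad H(x,x')=\sum_e\delta_e(x,x')^2 .
\]
The triangle and Cauchy--Schwarz inequalities give, with $\delta_e=\delta_e(x,x')$,
\begin{equation}\label{eq:delta}
\sqrt{(Mx')_e}\leq\sqrt{(Mx)_e}+\delta_e,\qquad(M|x'-x|)_e\leq\delta_e\Big(2\sqrt{(Mx)_e}+\delta_e\Big).
\end{equation}

\begin{lemma}[One iteration]\label{lem:step}
For every $k\geq1$,
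\begin{multline*}
G_k\leq V_{k-1}-V_k-26H(x^{k-1},x^k)-\tfrac14\sum_e\mu_e^{k-1}\|\pi_e^k\|^2\\
-\ip{\theta^k}{x^k-x^{k-1}}+\ip{c^k-c^{k-1}}{x^k-u}.
\end{multline*}
\end{lemma}
\begin{proof}
Let $q=x^k/x^{k-1}$. By construction, $a^k\odot q-2\omega\odot\sqrt q=r(x^{k-1})$. Dividing by $q$ gives
\[
\lag^k=-K^\top p^{k-1}-c^{k-1}+2\omega\odot(q^{-1/2}-1).
\]
Since $2(q_j^{-1/2}-1)\geq-\log q_j$, we have
\begin{align*}
2(q_j^{-1/2}-1)(x_j^k-u_j)&\leq2\sqrt{x_j^{k-1}x_j^k}-2x_j^k+u_j\log q_j\\
&=\kl(u_j,x_j^{k-1})-\kl(u_j,x_j^k)-\Big(\sqrt{x_j^k}-\sqrt{x_j^{k-1}}\Big)^2 .
\end{align*}
Insert this in \eqref{eq:master}, and use $K^\top p^k=(K^\top p^{k-1}+c^{k-1})+c^k-c^{k-1}-\theta^k$. We obtain
\begin{multline}\label{eq:primal}
f(x^k)-f(u)+\ip{K^\top p^k}{x^k-u}\leq(V_{k-1}-S_{k-1})-(V_k-S_k)\\
-26H(x^{k-1},x^k)+\ip{c^k-c^{k-1}-\theta^k}{x^k-u}.
\end{multline}
The dual step says that $K_ex^k-\frac12(\mu_e^kp_e^k-\mu_e^{k-1}p_e^{k-1})\in\partial R_e^*(p_e^k)$. Therefore
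\begin{align}
\ip{Kx^k}{v-p^k}-R^*(v)+R^*(p^k)&\leq\tfrac12\sum_e\ip{\mu_e^kp_e^k-\mu_e^{k-1}p_e^{k-1}}{v_e-p_e^k}\notag\\
&=S_{k-1}-S_k+\ip{\theta^k}{x^{k-1}-u}-\tfrac14\sum_e\mu_e^{k-1}\|\pi_e^k\|^2 .\label{eq:dual}
\end{align}
To check the equality, write the summand of $S_k$ as
\[
\tfrac14(Mu)_e\big(\|v_e\|^2-\|p_e^k\|^2\big)-\tfrac12\mu_e^k\ip{p_e^k}{v_e-p_e^k}.
\]
The terms in $(Mu)_e$ then cancel and those in $\mu_e^k$ agree. The terms in $\mu_e^{k-1}$ agree because $\|p_e^k\|^2-\|p_e^{k-1}\|^2-\|\pi_e^k\|^2=2\ip{p_e^{k-1}}{\pi_e^k}$. Adding \eqref{eq:primal} and \eqref{eq:dual} proves the lemma.
\end{proof}

A multiplicative update can change a pixel by an arbitrarily large factor. The next estimate therefore makes no assumption on the size of the increments.

\begin{lemma}[Cross terms]\label{lem:cross}
For every $k\geq1$ and every $x'\in\R^n_+$,
\[
|\ip{\theta^k}{x^k-x^{k-1}}|+|\ip{c^k}{x'-x^k}|\leq\tfrac14\sum_e\mu_e^{k-1}\|\pi_e^k\|^2+8H(x^{k-1},x^k)+18H(x^k,x').
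\]
Moreover, $V_k\geq24H(x^k,u)$.
\end{lemma}
\begin{proof}
Fix a block $e$. Let $t=\|\pi_e^k\|\leq2$, $\mu=\mu_e^{k-1}$, $\alpha=\delta_e(x^{k-1},x^k)$ and $\beta=\delta_e(x^k,x')$. The block contributes at most $\frac12tM_{ej}$ to $|\theta_j^k|$, and at most $\frac32tM_{ej}$ to $|c_j^k|$. By \eqref{eq:delta}, its contribution to the left-hand side is at most
\begin{align*}
\tfrac12t\alpha(2\sqrt\mu+\alpha)+\tfrac32t\beta(2\sqrt\mu+2\alpha+\beta)
&\leq t\sqrt\mu\,(\alpha+3\beta)+\alpha^2+6\alpha\beta+3\beta^2\\
&\leq\tfrac14\mu t^2+2\alpha^2+12\alpha\beta+12\beta^2\\
&\leq\tfrac14\mu t^2+8\alpha^2+18\beta^2 .
\end{align*}
Summing over $e$ gives the first claim.

For the second, let instead $t=\|v_e-p_e^k\|\leq2$, $\mu=(Mu)_e$ and $\beta=\delta_e(u,x^k)$. By \eqref{eq:delta}, the summand of $S_k$ is at least
\[
\tfrac14\mu t^2-\tfrac12t\beta(2\sqrt\mu+\beta)\geq-2\beta^2 .
\]
By \eqref{eq:hellinger}, we also have $V_k-S_k\geq26H(x^k,u)$.
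\end{proof}

We can now prove the rate.

\begin{theorem}\label{thm:main}
Let $g$ have the form \eqref{eq:g}. The iterates \eqref{eq:cosl} satisfy, for every $u\in\Omega$ and every $k\geq1$,
\[
\Phi(\bar x^k)-\Phi(u)\leq\frac1k\left(\KL(z(u)\|z(x^0))+26\sum_j\kappa_j\kl(u_j,x_j^0)+\frac14\ip{\kappa}{u}\right).
\]
\end{theorem}
\begin{proof}
Since $c^0=0$, summation by parts gives
\[
\sum_{l=1}^k\ip{c^l-c^{l-1}}{x^l-u}=-\sum_{l=1}^{k-1}\ip{c^l}{x^{l+1}-x^l}-\ip{c^k}{u-x^k}.
\]
Sum lemma~\ref{lem:step} over $l=1,\dots,k$. Apply lemma~\ref{lem:cross} with $x'=x^{l+1}$ for $l<k$, and with $x'=u$ for $l=k$. The dual increments cancel, and each $H(x^{l-1},x^l)$ has coefficient at most $-26+8+18=0$. Hence
\[
\sum_{l=1}^kG_l\leq V_0-V_k+18H(x^k,u)\leq V_0 .
\]
Now choose $v\in\partial R(K\bar x^k)$. Then $\ip{K\bar x^k}{v}-R^*(v)=g(\bar x^k)$, while $\ip{Ku}{p^l}-R^*(p^l)\leq g(u)$. By convexity of $f$, the sum of the $G_l$ is at least $k(\Phi(\bar x^k)-\Phi(u))$. Finally, $p^0=0$ gives $S_0\leq\frac14\ip{\kappa}{u}$.
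\end{proof}

The first term of this bound is the one obtained in \cite{MBM} with exact proximal steps. The other two are the whole price of never computing those steps. In the Poisson setting, all three can be bounded in advance.

\begin{corollary}\label{cor:main}
In the Poisson setting, suppose that $R_e\geq R_e(0)=0$ for all $e$, and start from $x_j^0=Y/(ns_j)$. Then \eqref{eq:headline} holds with $\Lambda=\max_j\kappa_j/s_j$.
\end{corollary}
\begin{proof}
The objective is coercive, so it has a minimizer $u$. For $0<t<1$ we have $g(tu)\leq g(u)$, hence $f(tu)\geq f(u)$. Differentiating at $t=1$ gives $\ip{s}{u}\leq\ip{\one}{z(u)}\leq Y$. In particular $u\leq nx^0$.

Since $\Phi(u)\leq\Phi(x^0)$ and $g(x^0)\leq\ip{\kappa}{x^0}\leq\Lambda Y$, we have $h(x^0)-h(u)\leq(1+\Lambda)Y$. Lemma~\ref{lem:two} then gives
\[
\KL(z(u)\|z(x^0))\leq Y(1+\Lambda+\log n).
\]
Moreover, $\sum_j\kappa_j\kl(u_j,x_j^0)\leq\Lambda D_\varphi(u\|x^0)\leq\Lambda Y(1+\log n)$ and $\ip{\kappa}{u}\leq\Lambda Y$. Insert these bounds in theorem~\ref{thm:main}.
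\end{proof}

\subsection{Convergence with a single inner iteration}

We turn to \eqref{eq:pdhg}. A pair $w=(u,v)$ is \emph{stationary} if $u\in\Omega$, $v\in\mathcal B(Ku)$, and the vector $\zeta=\nabla f(u)+K^\top v$ satisfies $\zeta\odot u=0$. It is a \emph{solution} if, in addition, $\zeta\geq0$. When $\mathcal B=\partial R$, the first component of a solution minimizes $f+R\circ K$ on $\R^n_+$.

As in the Euclidean analysis \cite{HeYuan}, let
\[
w^k=(x^k,p^k),\qquad P=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\varsigma\end{pmatrix},\qquad W_k(w)=\E_k(u)+\tfrac12\|w^k-w\|_P^2 .
\]
The matrix $P$ is positive definite when $\tau\varsigma\|K\|^2<1$. The additional difficulty here is that the iterates could linger near a stationary pair that is not a solution.

\begin{theorem}\label{thm:pdhg}
If $\tau\varsigma\|K\|^2<1$ and a solution exists, then the iterates \eqref{eq:pdhg} converge to a solution.
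\end{theorem}
\begin{proof}
\emph{Energy inequality.} Write $P(w^k-w^{k-1})=(e^k_1,e^k_2)$. The updates are equivalent to
\[
\lag^k=-K^\top p^k-e^k_1,\qquad Kx^k-e^k_2\in\mathcal B^{-1}(p^k).
\]
Let $w$ be stationary. Monotonicity gives $\ip{K(x^k-u)-e^k_2}{p^k-v}\geq0$. Adding this to \eqref{eq:master} and using the convexity of $f$, we obtain
\begin{equation}\label{eq:fejer}
\ip{\zeta}{x^k}\leq f(x^k)-f(u)+\ip{K^\top v}{x^k-u}\leq W_{k-1}(w)-W_k(w)-\tfrac12\|w^k-w^{k-1}\|_P^2 .
\end{equation}
For a solution, the left-hand side is nonnegative. Therefore $(w^k)$ is bounded, $w^k-w^{k-1}\to0$, and $f(x^k)$ is bounded above.

\emph{Cluster points are stationary.} From now on, let $w=(u,v)$ be a cluster point. Then $u\in\Omega$, and $v\in\mathcal B(Ku)$ because the graph of $\mathcal B$ is closed. The primal update can be written
\begin{equation}\label{eq:ratio}
x^k\odot\big(s+K^\top p^{k-1}+(x^k-x^{k-1})/\tau\big)=x^{k-1}\odot r(x^{k-1}).
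\end{equation}
Passing to the limit gives $\zeta\odot u=0$. Note also that $\liminf_kW_k(w)=0$.

\emph{Cluster points are solutions.} Suppose that $J=\{j:\zeta_j<0\}$ is nonempty. By \eqref{eq:ratio}, there are $\chi\in(0,1)$ and $\rho>0$ such that, for all large $k$,
\[
\|w^{k-1}-w\|_P\leq\rho\quad\Longrightarrow\quad x_j^{k-1}\leq\chi x_j^k\quad\text{for all }j\in J .
\]
If $k_0$ is large and $w^{k_0},\dots,w^{k-1}$ lie in this ball, then for $j\in J$,
\[
\sum_{l=k_0+1}^kx_j^l\leq\frac{x_j^k}{1-\chi}\leq\frac{x_j^k-x_j^{k-1}}{(1-\chi)^2}.
\]
Summing \eqref{eq:fejer} therefore gives
\[
W_k(w)\leq W_{k_0}(w)+\frac{\|\zeta\|_1}{(1-\chi)^2}\,\sup_{l>k_0}\|x^l-x^{l-1}\|_\infty .
\]
We can choose $k_0$ so that the right-hand side is below $\rho^2/2$. By induction, all later iterates stay in the ball. Then $x_j^k\geq\chi^{-(k-k_0)}x_j^{k_0}\to\infty$ for $j\in J$, a contradiction.

So $w$ is a solution. By \eqref{eq:fejer}, $W_k(w)$ is non-increasing. It therefore tends to zero, and $w^k\to w$.
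\end{proof}

The step size condition is that of the inner solver. It involves neither $A$ nor $y$.

\subsection{Failure of R-BPG for general potentials}

The general setting of R-BPG is given by \cite[assumptions~4.1--4.3]{MBM}. For $g=0$, they require the following:
\begin{itemize}
\item $\varphi$ is a Legendre function, $\mathcal C^2$ with positive definite Hessian on the interior of its domain;
\item $f$ is proper, lower semi-continuous and convex, differentiable on that interior and bounded below on its closure;
\item $L\varphi^*-f\circ\nabla\varphi^*$ is convex, and $\tau\leq1/L$;
\item the gradient step in \eqref{eq:rbpg} stays in the interior, and the sublevel sets of $D_\varphi(x\|\cdot)$ are compact for interior points $x$.
\end{itemize}
These conditions make the objective decrease. They do not make it decrease to its minimum.

\begin{theorem}\label{thm:failure}
Let $\varphi$ be the conjugate of
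\[
\varphi^*(\eta)=e^{\eta_1}+e^{\eta_2}+\int_0^1e^{t\eta_1+2\eta_2}\,dt,
\]
and let $f(x)=x_1+x_2-2\log(1+x_1)$ and $g=0$. Then $\dom\varphi=\R^2_+$, and the conditions above hold with $L=3$. For every $\tau\in(0,1/3]$, there is a nonempty open set of initial points from which \eqref{eq:rbpg} converges to the origin, although
\[
f(0)=0>1-2\log2=f(1,0).
\]
\end{theorem}
\begin{proof}
See appendix~\ref{app}.
\end{proof}

Here $f$ is itself a Poisson likelihood, with $A=I$, $b=(1,1)$ and $y=(2,0)$. The failure is thus caused by the potential alone.

\section{Conclusion and discussions}\label{sec:conclusion}

For the entropy, the gradient of the previous majorant can replace the gradient of the likelihood at a bounded total cost. This settles the convergence of Green's algorithm on both sides of the threshold $\gamma+L=1$. It also yields regularized multiplicative updates that keep the $\mathcal O(1/k)$ rate without inner iterations. Theorem~\ref{thm:failure} shows that a general theory of R-BPG must restrict the potential.

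We have not treated the case $\gamma+L=1$. The rate of the corrected algorithm concerns averaged iterates, and we do not know whether its iterates converge. The damping constant $26$ has not been optimized and may be conservative in practice. We report no numerical experiments, so the practical comparison of \eqref{eq:cosl}, \eqref{eq:pdhg} and R-BPG remains to be made.

\appendix

\section{Proof of theorem~\ref{thm:failure}}\label{app}

\subsection{Verification of the assumptions}

Write $\varphi^*(\eta)=\int e^{\ip{a}{\eta}}\,d\mathsf m(a)$, where $\mathsf m$ consists of unit masses at $(1,0)$ and $(0,1)$ and of the uniform probability on $[0,1]\times\{2\}$. This function is finite and smooth, with a positive definite Hessian. Hence $\varphi$ is a Legendre function with the required regularity.

The gradient of $\varphi^*$ has positive entries. For $x\in\R^2_{++}$, the function $\varphi^*-\ip{x}{\cdot}$ dominates $\sum_j(e^{\eta_j}-x_j\eta_j)$, so it is coercive. Thus $\nabla\varphi^*$ maps $\R^2$ onto $\R^2_{++}$, and the same comparison shows that $\dom\varphi=\R^2_+$. Since
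\[
D_\varphi(x\|\nabla\varphi^*(\eta))=\varphi(x)+\varphi^*(\eta)-\ip{x}{\eta},
\]
the sublevel sets of $D_\varphi(x\|\cdot)$ are compact.

We have $a_1+a_2\leq3$ on the support of $\mathsf m$. Therefore
\[
3\varphi^*(\eta)-f(\nabla\varphi^*(\eta))=\int(3-a_1-a_2)e^{\ip{a}{\eta}}\,d\mathsf m+2\log\Big(1+\int a_1e^{\ip{a}{\eta}}\,d\mathsf m\Big)
\]
is convex. Finally, at $x=\nabla\varphi^*(\eta)$ we have $\nabla f(x)=(c,1)$ with $|c|<1$, and the update is
\begin{equation}\label{eq:update}
x^+=x-\tau\nabla^2\varphi^*(\eta)\nabla f(x)=\int a\,(1-\tau ca_1-\tau a_2)\,e^{\ip{a}{\eta}}\,d\mathsf m\in\R^2_{++}.
\end{equation}

\subsection{An invariant region}

Fix $\tau\in(0,1/3]$ and let $\varrho=x_1/x_2^2$. For $0<\varepsilon<1/12$, define
\[
U_\varepsilon=\Big\{x\in\R^2_{++}:\ x_2<\varepsilon,\quad\varrho<\varepsilon,\quad x_1^{-1}e^{-1/\sqrt{12\varrho}}<\varepsilon\Big\}.
\]
This set is open. It is nonempty, as one sees by fixing $x_2$ and letting $x_1\to0$.

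Let $x=\nabla\varphi^*(\eta)\in U_\varepsilon$. Write $T=-\eta_1$, $Q=e^{\eta_2}$ and $I_i=\int_0^1t^ie^{-tT}\,dt$, so that
\[
x_1=e^{-T}+Q^2I_1,\qquad x_2=Q+2Q^2I_0 .
\]
Since $x_1<1$, we have $T>0$, and hence $I_0\leq1$ and $I_1\leq1/2$. It follows that $x_2\leq(1+2\varepsilon)Q$ and $I_1\leq x_1/Q^2\leq2\varrho$. Restricting the integral to $t\leq\min(1,1/T)$ gives $I_1\geq\min(1,T^{-2})/6$. Therefore
\[
T\geq1/\sqrt{12\varrho}\qquad\text{and}\qquad e^{-T}<\varepsilon x_1 .
\]
An integration by parts gives $I_2\leq2I_1/T$, so $Q^2I_2\leq2\sqrt{12\varepsilon}\,x_1$.

By \eqref{eq:update},
\begin{align*}
x_1^+-(1-2\tau)x_1&=\tau(2-c)e^{-T}-\tau cQ^2I_2,\\
x_2^+-(1-\tau)x_2&=-2\tau Q^2(I_0+cI_1).
\end{align*}
The preceding bounds yield, uniformly on $U_\varepsilon$,
\[
\Big|\frac{x_1^+}{x_1}-(1-2\tau)\Big|\leq\varepsilon+2\sqrt{12\varepsilon},\qquad\Big|\frac{x_2^+}{x_2}-(1-\tau)\Big|\leq\varepsilon .
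\]
Now $(1-2\tau)/(1-\tau)^2=1-\tau^2/(1-\tau)^2<1-\tau^2$. So for $\varepsilon$ small enough,
\[
x_2^+\leq(1-\tau/2)\,x_2,\qquad x_1^+\geq x_1/4,\qquad\varrho^+\leq(1-\tau^2)\,\varrho .
\]
The third quantity in the definition of $U_\varepsilon$ is then multiplied by at most
\[
4\exp\left(-\frac{(1-\tau^2)^{-1/2}-1}{\sqrt{12\varepsilon}}\right),
\]
which is less than $1$ after decreasing $\varepsilon$ again. Hence $U_\varepsilon$ is invariant. Along every orbit in it, $x_2$ and $x_1=\varrho x_2^2$ tend to zero geometrically. \qed

\end{document}
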